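# The Sample Complexity of Data Augmentation for Halfspaces Is Set by the Dimension of the Orbit Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) builds a symmetry into a learner by fitting all transformed copies of the training data. Existing PAC theory bounds its sample complexity by the VC dimension across orbits. For halfspaces in $\mathbb R^d$, that dimension is $d$ under every compact linear group, which leaves open whether DA saves any samples for this basic class. We determine the saving. Let $c$ be the dimension of the orbit space, that is, $d$ minus the dimension of a generic orbit. In the invariantly realizable setting we prove the following. (i) ERM on the augmented data has sample complexity $\Theta((c\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ whenever $c\ge3$. (ii) A finite set of transformations, however large, saves at most a constant factor. (iii) If DA returns the feasible vector closest to an initialization $w_0$, its sample complexity is $\Theta((k+\log(1/\delta))/\epsilon)$, where $k$ is the dimension of the stratum of the orbit space through $w_0$. This rate is optimal among all learners at $w_0=0$, whereas $k=c$ for almost every $w_0$. The main upper bound rests on a Radon theorem modulo the group action, proved by a topological argument.

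## 1 Introduction

Many labels do not depend on the coordinates in which the data are recorded. A point cloud keeps its shape when it is rotated, and a material keeps its type when its stress tensor is written in another frame. Data augmentation (DA) uses this knowledge without changing the model. It runs empirical risk minimization (ERM) on the training examples together with their transformed copies.

Shao, Montasser and Blum (2022) developed a distribution-free theory of this method. Suppose that some hypothesis in a class $\mathcal H$ is correct on the data and on all its images under a group $\mathcal G$. They showed that the optimal sample complexity is governed by the VC dimension of orbits, $\mathrm{VC_o}$, and that the sample complexity of DA is bounded through the larger VC dimension across orbits, $\mathrm{VC_{ao}}$. They also constructed classes on which the second bound is nearly attained.

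For a given class, these results can leave a wide gap. For halfspaces in $\mathbb R^d$ and a compact linear group, $\mathrm{VC_o}$ is the number $r$ of invariant directions, which is often $1$, while $\mathrm{VC_{ao}}$ is always $d$. So DA could be as good as the optimal learner, or no better than plain ERM. We ask:

> *How many samples does data augmentation save for halfspaces?*
> *Which property of the group determines the saving?*

**Main contributions** First, we show that the answer is a third number, the dimension $c$ of the orbit space $\mathbb R^d/\mathcal G$, which can be far from both $r$ and $d$. For every compact group with $c\ge 3$, our upper and lower bounds match up to absolute constants. Second, we show that the saving comes entirely from continuous symmetry. Finite groups, and finite subsets of continuous groups, leave the worst-case rate of ERM unchanged. Third, we study DA with a regularizer. We bound its sample complexity for all strictly convex regularizers and determine it, for every initialization, when the regularizer is the squared distance to that initialization. Section 3 lists the results.

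**Related work** The closest work is Shao et al. (2022), whose model we use. Most other analyses assume that the input distribution is itself exactly or approximately invariant (e.g., Chen et al., 2020; Lyle et al., 2020), which we do not. For uniform inputs on a manifold, Tahmasebi and Jegelka (2023) show that the dimension of the quotient sets the exponent in the rate of invariant kernel regression. Their estimator is invariant by construction, and its counterpart in our problem has complexity $r$. Our difficulty is that the hypotheses returned by DA need not be invariant. Tahmasebi et al. (2026) show that, under an invariant measure, a small random subset of the group gives projection estimators the full benefit of augmentation. Theorem 4 shows that no finite subset does so for distribution-free ERM.

The role of $r$ is known. Farrell et al. (2022) relate the linear separability of orbits to the dimension of the fixed subspace. Chen and Zhu (2023) show, for finite orthogonal groups, that the maximum-margin separator of the augmented data is invariant. Proposition 1 and the case $w_0=0$ of Theorem 6 are essentially these observations.

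Our proofs use several existing tools:

- partial concept classes (Alon et al., 2021) and their $\epsilon$-net theorem (Bourneuf et al., 2025);
- the topological Radon theorem (Bajmóczy and Bárány, 1979);
- generic projection of separating invariants (Dufresne, 2008; Dym and Gortler, 2022);
- support constraints (Calafiore and Campi, 2005) and stable compression (Bousquet et al., 2020).

Ivanov et al. (2026) also bound the VC dimension of partial classes by Radon-type theorems, for classes defined by margins.

**Notation** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}(h(x)\ne y)$. Throughout, $\epsilon,\delta\in(0,1/100]$. The constants hidden in sample complexity bounds are absolute. In particular, they do not depend on $d$ or $\mathcal G$.

## 2 Problem setup

The instance space is $\mathbb R^d$, the labels are $0$ and $1$, and
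$$\mathcal H=\{h_w: w\in\mathbb R^d\},\qquad h_w(x)=\mathbb 1[\langle w,x\rangle>0].$$
A bias term is modeled by a constant coordinate that the group fixes.

**Group transformations** Let $\mathcal G$ be a closed subgroup of the orthogonal group $O(d)$. Every compact group of matrices has this form in a suitable basis. The orbit of $x$ is $\mathcal Gx$, and the augmentation of a sample $S$ is $\mathcal GS=\{(gx,y):(x,y)\in S,\ g\in\mathcal G\}$. Let $V^{\mathcal G}$ be the subspace of vectors fixed by $\mathcal G$, and let $r=\dim V^{\mathcal G}$.

**Realizability** A distribution $\mathcal D$ is *invariantly realizable* if there is $h^*\in\mathcal H$ such that, for almost every $(x,y)\sim\mathcal D$, we have $h^*(gx)=y$ for all $g\in\mathcal G$. We assume $r\ge1$. Otherwise every such distribution has label $0$ almost surely (see Appendix A).

**Data augmentation** DA returns any $h\in\mathcal H$ that is correct on all of $\mathcal GS$.

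**Definition 1 (Sample complexity).** For a learner $\mathcal A$, let $\mathcal M(\epsilon,\delta;\mathcal A)$ be the least $m$ such that, for every invariantly realizable $\mathcal D$, we have $\mathrm{err}(\mathcal A(S))\le\epsilon$ with probability at least $1-\delta$ over $S\sim\mathcal D^m$. When $\mathcal A$ allows several outputs, as DA and ERM do, all of them must have error at most $\epsilon$.

For DA, this is the quantity bounded in Theorem 1 of Shao et al. (2022). Their dimension $\mathrm{VC_{ao}}$ is the largest size of a shattered set whose points lie in distinct orbits. The dimension $\mathrm{VC_o}$ also requires the shattering hypotheses to be constant on each of those orbits.

**Proposition 1.** *For halfspaces, $\mathrm{VC_o}(\mathcal H,\mathcal G)=r$ and $\mathrm{VC_{ao}}(\mathcal H,\mathcal G)=d$. Every learner has sample complexity $\Omega((r+\log(1/\delta))/\epsilon)$.*

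The proof is in Appendix A. Our results are stated through two geometric quantities. Each orbit is a smooth manifold, and we write $N_x$ for the orthogonal complement of its tangent space at $x$.

**Definition 2 (Dimension of the orbit space).** Let $c=d-\max_x\dim\mathcal Gx=\min_x\dim N_x$. This number is also called the cohomogeneity of the action.

**Definition 3 (Stratum dimension).** Let $\mathrm{Stab}(x)=\{g\in\mathcal G:gx=x\}$. Define
$$L_x=\{v\in N_x: gv=v\text{ for all }g\in\mathrm{Stab}(x)\},\qquad k(x)=\dim L_x.$$

Geometrically, $k(x)$ is the dimension of the family of nearby orbits with the same symmetry type as $\mathcal Gx$. We use two standard facts (Bredon, 1972; Duistermaat and Kolk, 2000).

- **(F1)** The map $g\,\mathrm{Stab}(x)\mapsto gx$ is a diffeomorphism from $\mathcal G/\mathrm{Stab}(x)$ onto the compact embedded submanifold $\mathcal Gx$. The tangent space at $x$ is $\{\xi x:\xi\in\mathfrak g\}$, where the Lie algebra $\mathfrak g$ consists of skew-symmetric matrices.
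- **(F2)** (Principal orbit theorem.) For Lebesgue-almost every $x$, we have $L_x=N_x$ and $k(x)=c$.

By skew-symmetry, $L_x$ contains $x$ and $V^{\mathcal G}$. It is unchanged when $x$ is multiplied by a nonzero scalar or translated by a vector in $V^{\mathcal G}$. Also $L_0=V^{\mathcal G}$, so $k(0)=r$.

**Example 1.** The numbers $r\le c\le d$ can have three different orders of magnitude.

| Data | Group | $r$ | $c$ | $d$ |
|---|---|---|---|---|
| Vector in $\mathbb R^n$ | cyclic shifts or permutations | $1$ | $n$ | $n$ |
| Symmetric $n\times n$ matrix | $O(n)$, by change of frame | $1$ | $n$ | $n(n+1)/2$ |
| Symmetric matrix and a vector | $O(n)$, by change of frame | $1$ | $2n$ | $n(n+3)/2$ |
| $q\le n$ points in $\mathbb R^n$, with a bias | $O(n)$ | $1$ | $q(q+1)/2+1$ | $nq+1$ |

Each additional invariant feature adds one to all three numbers.

**Example 2.** For permutations of coordinates, $k(x)$ is the number of distinct entries of $x$. For symmetric matrices under change of frame, it is the number of distinct eigenvalues.

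## 3 Main results

- DA with an arbitrary ERM (Section 4)
  - **The sample complexity is characterized by $c$.** It is $O((c\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ for every group (Theorem 1), and this is tight for every group with $c\ge3$ (Theorem 3). The previous bounds placed the coefficient of $1/\epsilon$ between $r$ and $d$, up to logarithms.
  - **Radon's theorem holds modulo the group.** Among any $2c+3$ points, two disjoint subsets have convex hulls that meet a common orbit (Theorem 2).
  - **Finitely many transformations do not help.** For $d\ge3$, augmenting with any finite subset of $\mathcal G$ has sample complexity $\Theta((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ (Theorem 4).
- DA with a regularizer (Section 5)
  - **Convex regularization removes the logarithm.** Every strictly convex, coercive regularizer gives $O((c+\log\frac1\delta)/\epsilon)$, whether or not it is invariant (Theorem 5).
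  - **The initialization determines the rate.** Choosing the feasible vector closest to $w_0$ gives $\Theta((k(w_0)+\log\frac1\delta)/\epsilon)$, for every $\mathcal G$ and $w_0$ (Theorem 6).

## 4 DA with an arbitrary ERM

### 4.1 DA saves the dimension of the orbits

**Theorem 1.** *For every $\mathcal G$,*
$$\mathcal M(\epsilon,\delta;\mathrm{DA})=O\left(\frac{c}{\epsilon}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right).$$

There is a $c$-dimensional subspace that meets every orbit, so it is tempting to move the data into it. This does not prove the theorem, because moving a test point along its orbit can change the prediction of a non-invariant hypothesis.

We use an asymmetry between training and testing instead. Say that $h$ *fits* $(x,y)$ if $h(gx)=y$ for all $g\in\mathcal G$, and that $h$ *errs on* $(x,y)$ if $h(x)\ne y$. A hypothesis may do neither. A bad output of DA must fit the training examples and err on many test examples.

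**Definition 4 (VC dimension under augmentation).** $\mathrm{VC_{da}}(\mathcal H,\mathcal G)$ is the largest $n$ for which there are labeled examples $z_1,\dots,z_n$ with the following property. For each $I\subseteq[n]$, some $h\in\mathcal H$ errs on $z_i$ for all $i\in I$ and fits $z_i$ for all $i\notin I$.

This is the VC dimension of a partial concept class. The next lemma is a random-sample form of the $\epsilon$-net theorem of Bourneuf et al. (2025) for such classes. We prove the form we need in Appendix B.

**Lemma 1.** *Suppose $\mathrm{VC_{da}}(\mathcal H,\mathcal G)\le D$ for an integer $D\ge1$. For any $\mathcal D$ and $S\sim\mathcal D^m$, the probability that some $h\in\mathcal H$ with $\mathrm{err}(h)\ge\epsilon$ fits every example of $S$ is at most $2(\frac{5}{4\epsilon})^{10D}\exp(-\epsilon m/5)$.*

The main step is to show that $\mathrm{VC_{da}}(\mathcal H,\mathcal G)\le2c+2$. The usual bound on the VC dimension of halfspaces follows from Radon's theorem, and ours follows from this extension.

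**Theorem 2.** *For any $a_1,\dots,a_{2c+3}\in\mathbb R^d$, there are disjoint nonempty sets $I,J\subseteq[2c+3]$ and $g\in\mathcal G$ such that*
$$\mathrm{conv}\{a_i:i\in I\}\ \cap\ g\,\mathrm{conv}\{a_j:j\in J\}\ne\emptyset.$$

To prove it, we map the orbit space continuously and injectively into $\mathbb R^{2c+1}$. This map bends convex hulls, but the topological Radon theorem needs only continuity. The bound is therefore independent of how complicated the invariants of $\mathcal G$ are. Theorems 1 and 2 are proved in Appendices B and C.

### 4.2 DA saves nothing more

**Theorem 3.** *For every $\mathcal G$ with $c\ge3$,*
$$\mathcal M(\epsilon,\delta;\mathrm{DA})=\Omega\left(\frac{c}{\epsilon}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right).$$

For $c\le2$, Proposition 1 matches Theorem 1 up to the factor $\log(1/\epsilon)$.

The idea is to place both the instances and the weight vectors within distance $O(t)$ of a generic point $p$, up to invariant components, and inside $L_p$. Their inner products then vary on the scale $t^2$. We show that applying a group element increases these inner products by only $O(t^4)$. For small $t$, augmentation has no effect on the relevant hypotheses, and we can embed a hard instance for ERM in $c$ dimensions.

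A similar construction applies when only part of the group is used. For a finite set $F\subseteq\mathcal G$ containing the identity, let $\mathrm{DA}_F$ return any halfspace that is correct on $\{(gx,y):(x,y)\in S,\ g\in F\}$. Plain ERM is the case $|F|=1$.

**Theorem 4.** *For $d\ge3$, every $\mathcal G$ and every such $F$,*
$$\mathcal M(\epsilon,\delta;\mathrm{DA}_F)=\Theta\left(\frac{d}{\epsilon}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right).$$

Both theorems are proved in Appendix D. For symmetric $n\times n$ matrices at fixed $\epsilon$ and $\delta$, full augmentation needs $\Theta(n)$ examples, while any fixed finite set of frames needs $\Theta(n^2)$. Full augmentation is tractable in this case, since $\max_g\langle w,gx\rangle$ is the inner product of the sorted eigenvalues of $w$ and $x$.

## 5 DA with a regularizer

### 5.1 Convex regularizers remove the logarithm

We now specify which hypothesis DA returns. Let $K(S)$ be the set of all $w$ such that, for every $(x,y)\in S$ and $g\in\mathcal G$,
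$$\langle w,gx\rangle\ge1\ \text{ if }y=1,\qquad \langle w,gx\rangle\le0\ \text{ if }y=0.$$
These are hard-margin constraints, adjusted for the fact that points on the decision boundary have label $0$. The set $K(S)$ is closed, convex and $\mathcal G$-invariant. It is almost surely nonempty, because by compactness of orbits it contains a large multiple of the target vector.

Let $R:\mathbb R^d\to\mathbb R$ be strictly convex and coercive, meaning that $R(w)\to\infty$ as $\|w\|\to\infty$. The learner $\mathrm{DA}_R$ returns $h_{w(S)}$, where $w(S)$ is the unique minimizer of $R$ on $K(S)$.

**Theorem 5.** *For every $\mathcal G$ and every such $R$, we have $\mathcal M(\epsilon,\delta;\mathrm{DA}_R)=O((c+\log(1/\delta))/\epsilon)$.*

Here we apply Theorem 2 to weight vectors. It implies that $w(S)$ is determined by at most $2c+2$ training examples. See Appendix E.

### 5.2 The initialization determines the rate

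Let $\mathrm{DA}_{w_0}$ be the learner with $R(w)=\|w-w_0\|^2$. It models fine-tuning a pretrained vector $w_0$ on augmented data.

**Theorem 6.** *For every $\mathcal G$ and every $w_0\in\mathbb R^d$,*
$$\mathcal M(\epsilon,\delta;\mathrm{DA}_{w_0})=\Theta\left(\frac{k(w_0)+\log(1/\delta)}{\epsilon}\right).$$

By Proposition 1, an invariant initialization is optimal. By (F2), almost every initialization has $k(w_0)=c$, however small its norm. Hence Theorem 5 is tight for every group. In Example 2, every integer between $r$ and $c$ occurs.

The upper bound holds because the solution always lies in $L_{w_0}$. For the lower bound, we construct examples on which fitting any subset leaves all the others misclassified. The proof is in Appendix F.

## 6 Discussion

**Non-compact groups** Compactness cannot be dropped. Consider the positive diagonal matrices with first entry $1$. Generic orbits have codimension one. However, every halfspace is constant on the orbit of each standard basis vector, so $\mathrm{VC_o}=d$.

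**The hard distributions** Our lower bounds are worst-case statements. The distribution in Theorem 4 depends on $F$, and the one in Theorem 6 depends on $w_0$. In Theorems 3 and 4 the target has a constant normalized margin, while the bad outputs have small margins. We do not determine the rate when the initialization is drawn at random after the distribution is fixed.

**Beyond halfspaces** The upper bounds also apply to halfspaces over an equivariant feature map, with $c$ computed in feature space. They use convexity of both decision regions. We do not know which quantity replaces $c$ for intersections of halfspaces or for two-layer networks.

## A Proof of Proposition 1

For $w\in\mathbb R^d$, let $\bar w=\int_{\mathcal G}g^{-1}w\,dg\in V^{\mathcal G}$, where $dg$ is the Haar probability measure. Then $\langle\bar w,x\rangle=\int\langle w,gx\rangle\,dg$. So if $h_w$ is constant on $\mathcal Gx$, then $h_{\bar w}$ takes the same value there. When $r=0$, this value must be $0$.

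It follows that $\mathrm{VC_o}$ is at most the VC dimension of $\{h_w:w\in V^{\mathcal G}\}$, which is $r$. A basis of $V^{\mathcal G}$ attains this bound.

The vectors $\mathbf e_1,2\mathbf e_2,\dots,d\,\mathbf e_d$ are shattered. They lie in distinct orbits because their norms differ. Since $\mathcal H$ has VC dimension $d$, we get $\mathrm{VC_{ao}}=d$.

Finally, every distribution on $V^{\mathcal G}$ labeled by a halfspace is invariantly realizable. The halfspaces on $V^{\mathcal G}$ form a class of VC dimension $r$ with at least three members. Learning any such class requires $\Omega((r+\log(1/\delta))/\epsilon)$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989). ∎

## B Proof of Theorem 1

**Proof of Lemma 1.** Call a pair $(A,B)$ of tuples of examples *split* if some $h\in\mathcal H$ errs on every entry of $A$ and fits every entry of $B$. Compact matrix groups are real algebraic sets, so this relation is semialgebraic and hence measurable. Put $n=10D$.

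*Step 1.* Let $Q$ be any distribution and let $A,B\sim Q^n$ be independent. Swapping $A_i$ and $B_i$ for all $i$ in a uniformly random set $I\subseteq[n]$ preserves the law of $(A,B)$.

Fix $A$ and $B$. If the swapped pair is split, then some $h$ fits $A_i$ for $i\in I$ and errs on $A_i$ for $i\notin I$. The family of such sets $I$ therefore has VC dimension at most $D$. By Sauer's lemma, it has at most $(10e)^D\le2^{5D}$ members. Thus $(A,B)$ is split with probability at most $2^{-5D}$.

By Markov's inequality, with probability at least $1/2$ over $A\sim Q^n$,
$$\Pr_{B\sim Q^n}\big((A,B)\text{ is split}\big)\le2^{1-5D}\le(4/5)^n.\tag{1}$$

*Step 2.* Let $\eta=(5/4)^n\exp(-\epsilon m/5)$. Call an $n$-tuple $A$ *rare* if $\Pr_{S\sim\mathcal D^m}((A,S)\text{ is split})\le\eta$.

Fix $h$ with $\mathrm{err}(h)\ge\epsilon$, and let $Q$ be $\mathcal D$ conditioned on the error set of $h$. We claim that every $A$ satisfying (1) is rare.

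Let $J$ be the number of entries of $S$ in that error set. Given their positions, these entries are independent draws from $Q$. Form $\lfloor J/n\rfloor$ disjoint blocks of length $n$ from them. If $(A,S)$ is split, then $(A,B)$ is split for each block $B$. Hence
$$\Pr_S\big((A,S)\text{ is split}\big)\le\mathbb E\,(4/5)^{n\lfloor J/n\rfloor}\le(5/4)^n\,\mathbb E\,(4/5)^J=(5/4)^n\Big(1-\frac{\mathrm{err}(h)}5\Big)^m\le\eta.$$

*Step 3.* Let $Y(S)=\Pr_{A\sim\mathcal D^n}(A\text{ is rare and }(A,S)\text{ is split})$. Fubini's theorem gives $\mathbb E\,Y(S)\le\eta$.

Suppose some $h$ with $\mathrm{err}(h)\ge\epsilon$ fits all of $S$. With probability at least $\epsilon^n$, this $h$ errs on all of $A\sim\mathcal D^n$, and then $(A,S)$ is split. Conditioned on this event, $A$ is rare with probability at least $1/2$, by Steps 1 and 2. So $Y(S)\ge\epsilon^n/2$. By Markov's inequality, this happens with probability at most $2\eta\,\epsilon^{-n}$. ∎

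**Proof of Theorem 1.** Suppose that $2c+3$ examples $(x_i,y_i)$ satisfy Definition 4. Put $a_i=(1-2y_i)x_i$. For every $w$:

- if $h_w$ errs on example $i$, then $\langle w,a_i\rangle\ge0$, with strict inequality when $y_i=0$;
- if $h_w$ fits example $i$, then $\langle w,ga_i\rangle\le0$ for all $g$, with strict inequality when $y_i=1$.

Apply Theorem 2 and discard zero coefficients. We obtain disjoint nonempty sets $I,J$, positive weights $\lambda_i$, and $g\in\mathcal G$ with
$$\sum_{i\in I}\lambda_ia_i=\sum_{j\in J}\lambda_j\,ga_j.$$

Take $h_w$ that errs on $I$ and fits $J$. The inner product of $w$ with each term on the left is nonnegative, and with each term on the right is nonpositive. So all of them vanish, which forces $y_i=1$ for every $i\in I$.

Now apply $g^{-1}$ to the identity, and take a hypothesis that errs on $J$ and fits $I$. Again all inner products vanish, which forces $y_i=0$ for every $i\in I$. This is a contradiction.

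Hence $\mathrm{VC_{da}}\le2c+2$. By Lemma 1, any
$$m\ge\frac5\epsilon\Big(20(c+1)\ln\frac5{4\epsilon}+\ln\frac2\delta\Big)$$
suffices. ∎

## C Proof of Theorem 2

**Lemma 2.** *If $x$ maximizes $\langle p,\cdot\rangle$ over $\mathcal Gx$, then $x\in N_p$. In particular, $N_p$ meets every orbit.*

*Proof.* For $\xi\in\mathfrak g$, differentiating $\langle p,\exp(t\xi)x\rangle$ at $t=0$ gives $0=\langle p,\xi x\rangle=-\langle\xi p,x\rangle$. So $x\in N_p$ by (F1). Every orbit is compact and thus contains a maximizer. ∎

**Lemma 3.** *There is a continuous map $\Phi:\mathbb R^d\to\mathbb R^{2c+1}$ such that $\Phi(x)=\Phi(x')$ if and only if $\mathcal Gx=\mathcal Gx'$.*

*Proof.* We use the standard generic projection argument. The algebra of invariant polynomials of a compact linear group is finitely generated and separates orbits (Hilbert and Weyl; see Schwarz, 1975). Its generators give a polynomial map $\Phi:\mathbb R^d\to\mathbb R^M$ whose nonempty fibers are the orbits. If $M\le2c+1$, pad it with zeros.

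Otherwise, choose $p$ with $\dim N_p=c$ and consider the polynomial map
$$\mathbb R\times N_p\times N_p\to\mathbb R^M,\qquad(s,x,x')\mapsto s\,(\Phi(x)-\Phi(x')).$$
Its domain has dimension $2c+1<M$, so its image has measure zero. Pick $v$ outside the image, and note that $v\ne0$.

By Lemma 2, every value of $\Phi$ is attained on $N_p$. Therefore no difference of two values of $\Phi$ is a nonzero multiple of $v$. Composing $\Phi$ with the orthogonal projection onto $v^\perp$ preserves its fibers and lowers $M$ by one. Repeat until $M=2c+1$. ∎

**Proof of Theorem 2.** The topological Radon theorem (Bajmóczy and Bárány, 1979) states that every continuous map from a simplex with $n+2$ vertices to $\mathbb R^n$ takes the same value at two points lying in disjoint faces. Apply it with $n=2c+1$ to the map $\lambda\mapsto\Phi(\sum_i\lambda_ia_i)$. We obtain two convex combinations of the $a_i$ with disjoint supports and the same image under $\Phi$. By Lemma 3, they lie in one orbit. ∎

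## D Proofs of Theorems 3 and 4

Here and in Appendix F, $O(t^j)$ refers to the limit $t\downarrow0$ with all other parameters fixed. Define
$$\gamma(w,x)=\max_{g\in\mathcal G}\langle w,gx\rangle-\langle w,x\rangle.$$
This function is positively homogeneous in each argument. It is unchanged when a vector in $V^{\mathcal G}$ is added to either argument.

**Lemma 4.** *For every $p$ there are $\rho,C>0$ such that $\gamma(p+v,p+u)\le C\|u\|^2\|v\|^2$ for all $u,v\in L_p$ of norm at most $\rho$.*

*Proof.* For $g\in\mathcal G$, let $\theta=\|gp-p\|=\|g^{-1}p-p\|$. We first show that there is $B>0$ such that, for all $g\in\mathcal G$ and $u\in L_p$,
$$|\langle u,gp-p\rangle|\le B\theta^2\|u\|,\qquad\|gu-u\|\le B\theta\|u\|.\tag{2}$$

Near $p$, the orbit is the graph, over its tangent space, of a smooth map into $N_p$ whose value and derivative vanish at $p$. This gives the first inequality for small $\theta$.

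Since $\mathrm{Stab}(p)$ fixes $L_p$ pointwise, the map $gp\mapsto g|_{L_p}$ is well defined on the orbit. It is smooth by (F1), and hence Lipschitz near $p$. This gives the second inequality for small $\theta$.

When $\theta$ is bounded away from zero, both inequalities hold after enlarging $B$, because their left sides are at most $2\|p\|\|u\|$ and $2\|u\|$. This proves (2).

Set $\rho=1/(8B)$. Since $\langle p,gp-p\rangle=-\theta^2/2$,
$$\begin{aligned}
\langle p+v,\ g(p+u)-(p+u)\rangle&=-\tfrac12\theta^2+\langle v,gp-p\rangle+\langle u,g^{-1}p-p\rangle+\langle v,gu-u\rangle\\
&\le-\tfrac14\theta^2+B\theta\|u\|\|v\|\\
&\le B^2\|u\|^2\|v\|^2.
\end{aligned}$$
So $C=B^2$ works. ∎

**Proof of Theorem 3.** Fix a unit vector $v^*\in V^{\mathcal G}$. By (F2), some point outside $\mathbb Rv^*$ has stratum dimension $c$. Removing its $v^*$-component and normalizing gives a unit vector $p\perp v^*$ with $\dim L_p=c$.

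Let $\ell=\lfloor(c-1)/2\rfloor\ge c/4$. Since $2\ell-1\le c-2$, there are orthonormal vectors $b_1,\dots,b_{2\ell-1}\in L_p$ orthogonal to $p$ and $v^*$.

Let $n=\lceil\ell/\epsilon\rceil-1$. For each $T\subseteq[n]$ of size $\ell$, define
$$f_T(s)=\tfrac12-\prod_{i\in T}(s-i)^2=\sum_{q=0}^{2\ell-1}\alpha_{T,q}\,s^q-s^{2\ell}.$$
Then $f_T=\frac12$ on $T$ and $f_T\le-\frac12$ on $[n]\setminus T$. For $j\in[n]$ and $t>0$, put
$$x_j=(1-t^2j^{2\ell})\,p+t\sum_{q=1}^{2\ell-1}j^qb_q-v^*,\qquad
w_T=p+t\sum_{q=1}^{2\ell-1}\alpha_{T,q}\,b_q+(1-t^2\alpha_{T,0})\,v^*.$$

Expanding gives $\langle w_T,x_j\rangle=t^2f_T(j)$, and Lemma 4 gives $\gamma(w_T,x_j)=O(t^4)$. There are finitely many pairs $(T,j)$, so for small enough $t$,
$$h_{w_T}\text{ errs on }(x_j,0)\text{ for }j\in T\quad\text{and fits }(x_j,0)\text{ for }j\notin T.\tag{3}$$

Let $\mathcal D$ be uniform on the examples $(x_j,0)$. It is invariantly realizable, because $\langle v^*,gx_j\rangle=-1$ for all $g$ and $j$. If the sample misses a set $T$ of $\ell$ indices, then DA may return $h_{w_T}$, whose error is $\ell/n>\epsilon$.

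The rest is the usual coupon-collector argument for ERM (cf. Auer and Ortner, 2007). Let $U$ be the number of missed indices. For $m\le\frac n2\ln\frac n{8\ell}$,
$$\mathbb EU=n(1-1/n)^m\ge n\exp(-2m/n)\ge8\ell.$$
The events that different indices are missed are pairwise negatively correlated, so $\mathrm{Var}\,U\le\mathbb EU$. Chebyshev's inequality gives $\Pr(U<\ell)\le4/\mathbb EU\le\frac12$.

Since $\epsilon\le1/100$, we have $n\ge0.99\,\ell/\epsilon$ and $n/(8\ell)\ge\epsilon^{-1/2}$. Thus DA needs $\Omega(\frac c\epsilon\log\frac1\epsilon)$ examples. Proposition 1 supplies the term $\frac1\epsilon\log\frac1\delta$. ∎

**Proof of Theorem 4.** Every output of $\mathrm{DA}_F$ is consistent with $S$. The upper bound is therefore the classical bound for consistent hypotheses in a class of VC dimension $d$ (Blumer et al., 1989).

For the lower bound, fix a unit vector $v^*\in V^{\mathcal G}$. Each non-identity $g\in F$ fixes only a proper subspace of $(v^*)^\perp$. Choose a unit vector $p\perp v^*$ outside these finitely many subspaces. Repeat the construction above with $\ell=\lfloor(d-1)/2\rfloor$ and any orthonormal vectors $b_q$ orthogonal to $p$ and $v^*$.

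We still have $\langle w_T,x_j\rangle=t^2f_T(j)$. For each non-identity $g\in F$,
$$\lim_{t\downarrow0}\,\langle w_T,gx_j\rangle=\langle p+v^*,\,gp-v^*\rangle=\langle p,gp\rangle-1<0.$$
So (3) holds for small $t$ when fitting is taken with respect to $F$. The distribution is still invariantly realizable for all of $\mathcal G$, and the remaining argument is unchanged. ∎

All instances in these proofs satisfy $\langle-v^*,x_j\rangle=1$. Both lower bounds therefore also hold when one coordinate is a constant bias feature.

## E Proof of Theorem 5

Call a subsample $S'\subseteq S$ a *basis* if it is minimal under inclusion subject to $w(S')=w(S)$. We first show that a basis has at most $2c+2$ examples.

Let $S'=\{z_1,\dots,z_n\}$ be a basis, and put $w_i=w(S'\setminus\{z_i\})$. By minimality and uniqueness of minimizers, $R(w_i)<R(w(S'))$. Also $w_i\in K(\{z_j\})$ whenever $j\ne i$.

Suppose $n\ge2c+3$. Theorem 2 gives disjoint sets $I,J$, points $a\in\mathrm{conv}\{w_i:i\in I\}$ and $b\in\mathrm{conv}\{w_j:j\in J\}$, and $g\in\mathcal G$ with $a=gb$.

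- If $i\notin I$, then $a\in K(\{z_i\})$ by convexity.
- If $i\in I$, then $i\notin J$, so $b\in K(\{z_i\})$. This set is invariant, so it also contains $a$.

Hence $a\in K(S')$. But $R(a)<R(w(S'))$ by convexity of $R$, a contradiction.

The theorem now follows from the next lemma, which is the stable compression argument of Bousquet et al. (2020).

**Lemma 5.** *If every basis has at most $s\ge1$ examples, then $\mathcal M(\epsilon,\delta;\mathrm{DA}_R)=O((s+\log(1/\delta))/\epsilon)$.*

*Proof.* If $S'$ is a basis and $S'\subseteq S''\subseteq S$, then $K(S)\subseteq K(S'')\subseteq K(S')$, and so $w(S'')=w(S)$. Divide the $m$ sample positions into $2s$ fixed blocks, each of size at least $\lfloor m/(2s)\rfloor$. Some union $S''$ of $s$ blocks contains a basis. Then $h_{w(S'')}=h_{w(S)}$ is correct on the remaining examples, of which there are at least $m/2-s$.

For a fixed choice of $s$ blocks, the remaining examples are independent of $w(S'')$. A union bound over the choices gives
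$$\Pr\big(\mathrm{err}(h_{w(S)})>\epsilon\big)\le4^s\exp(-\epsilon(m/2-s)).$$
This is at most $\delta$ once $m\ge2s+\frac2\epsilon(s\ln4+\ln\frac1\delta)$. ∎

## F Proof of Theorem 6

Write $k=k(w_0)$.

**Proof of the upper bound.** The set $K(S)$ is invariant, so $w(S)$ is the closest point to $w_0$ on its own orbit. All points of an orbit have equal norm, so $w(S)$ maximizes $\langle w_0,\cdot\rangle$ there. Lemma 2 gives $w(S)\in N_{w_0}$.

For $g\in\mathrm{Stab}(w_0)$, the vector $g\,w(S)$ is also a minimizer, and hence equals $w(S)$. Thus $w(S)\in L_{w_0}$ for every feasible $S$.

All the vectors $w_i$ in Appendix E now lie in one $k$-dimensional space. The ordinary Radon theorem, which applies to any $k+2$ of them with $g$ the identity, can replace Theorem 2. So every basis has at most $k+1$ examples, and Lemma 5 applies. ∎

**Proof of the lower bound.** Proposition 1 gives the term $\frac1\epsilon\log\frac1\delta$. It gives the whole bound if $k\le3$, or if $w_0\in V^{\mathcal G}$, in which case $k=r$. Assume that neither holds.

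Write $w_0=p+\beta v^*$, where $0\ne p\perp V^{\mathcal G}$, the vector $v^*\in V^{\mathcal G}$ has norm one, and $\beta\ge0$. Then $L_p=L_{w_0}$. Let $n=k-2$, and choose orthonormal $b_1,\dots,b_n\in L_p$ orthogonal to $p$ and $v^*$.

Fix $s>0$ such that $\alpha:=\|p\|^2-s\beta>0$, and let $M=\|p\|^2+s^2>\alpha$. Define
$$z_i=p+tb_i-sv^*,\qquad x_i=-t^{-4}z_i.$$
Give every $x_i$ the label $1$. The invariant hypothesis $h_{v^*}$ fits all these examples. The constraint imposed by $(x_i,1)$ is that $\langle w,gz_i\rangle\le-t^4$ for all $g$. Note that
$$\langle w_0,z_i\rangle=\alpha,\qquad\langle z_i,z_j\rangle=M+t^2\,\mathbb 1[i=j].$$

*Claim.* For small enough $t$ and every $I\subseteq[n]$, the solution $\hat w$ for the sample $\{(x_i,1):i\in I\}$ satisfies $\langle\hat w,z_j\rangle>0$ for all $j\notin I$. In particular, it misclassifies every unseen example.

If $I$ is empty, then $\hat w=w_0$ and the claim holds. Otherwise, let
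$$\bar z=\frac1{|I|}\sum_{i\in I}z_i,\qquad\lambda=\frac{\alpha}{M+t^2/|I|},\qquad\tilde w=w_0-\lambda\bar z.$$
A direct computation gives
$$\langle\tilde w,z_i\rangle=0\quad(i\in I),\qquad\langle\tilde w,z_j\rangle=\lambda t^2/|I|\quad(j\notin I).$$

As $t\downarrow0$, we have $\lambda\to\alpha/M\in(0,1)$. Up to a multiple of $v^*$, the vector $\tilde w$ equals $(1-\lambda)(p+v)$ for some $v\in L_p$ with $\|v\|=O(t)$. By Lemma 4, there is a constant $C'$ such that $\gamma(\tilde w,z_i)\le C't^4$ for small $t$.

Since $\langle v^*,gz_i\rangle=-s$, the vector $\tilde w+\frac{(C'+1)t^4}{s}v^*$ is feasible. Optimality of $\hat w$ then gives
$$\|\hat w-w_0\|^2\le\|\tilde w-w_0\|^2+O(t^4).$$
On the other hand, $\tilde w-w_0=-\lambda\bar z$ and $\langle\tilde w,\bar z\rangle=0$, so
$$\|\hat w-w_0\|^2=\|\tilde w-w_0\|^2+\|\hat w-\tilde w\|^2-2\lambda\langle\hat w,\bar z\rangle.$$
Feasibility gives $\langle\hat w,\bar z\rangle\le0$. Comparing the two displays, we obtain $\|\hat w-\tilde w\|=O(t^2)$ and $|\langle\hat w,\bar z\rangle|=O(t^4)$.

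For $j\notin I$ we have $\|z_j-\bar z\|=O(t)$, and therefore
$$\langle\hat w,z_j\rangle=\langle\tilde w,z_j\rangle+\langle\hat w,\bar z\rangle+\langle\hat w-\tilde w,\,z_j-\bar z\rangle=\frac{\lambda t^2}{|I|}+O(t^3).$$
This is positive for small $t$. There are finitely many sets $I$, so the claim follows.

Let $\mathcal D$ spread mass $4\epsilon$ uniformly over $(x_1,1),\dots,(x_{n-1},1)$ and put the remaining mass on $(x_n,1)$. If $m\le(n-1)/(16\epsilon)$, the expected number of draws among the first $n-1$ examples is at most $(n-1)/4$. By Markov's inequality, with probability at least $1/2$, at least half of these examples are unseen. By the claim, the error is then at least $2\epsilon$. Hence
$$\mathcal M(\epsilon,\delta;\mathrm{DA}_{w_0})>\frac{k-3}{16\epsilon}\ge\frac{k}{64\epsilon}.$$
∎
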